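# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR INFORMATION THEORETIC ESTIMATORS IN HIGH DIMENSIONAL MULTIPLICATIVE MODELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper studies the $\ell_1$-penalized exponential tilting estimator of Qiu and Otsu for functionals of a latent weight function. Their main theorem says that the estimator is asymptotically normal once an explicit bias term is added. We give a short, self-contained proof under weaker rate conditions. The bias adjusted error is exactly a sum of three terms, each controlled by a first or second moment. No sample Hessian is inverted, and the required oracle inequality is obtained without a cone argument. The low dimensional theorem follows from the same identity.

## 1. INTRODUCTION

1.1. **Motivation.** Let $X$ and $Y$ be observable, and let $\omega$ be an unknown positive function satisfying

$$\mathbb{E}[\omega(X)g(X)]=r, \tag{1}$$

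where the $K$ functions $g$ and the vector $r$ are known. The number $K$ may exceed the sample size $n$. For a known function $h$, the target is

$$\theta=\mathbb{E}[\omega(X)h(X,Y)]. \tag{2}$$

**Example 1** (Stochastic discount factor)**.** If $X$ collects excess returns and $\omega$ is a discount factor scaled to have mean one, then (1) holds with $g=(1,X')'$ and $r=(1,0')'$. □

**Example 2** (Missing data)**.** Suppose that only respondents are sampled, response is independent of $Y$ given $X$, and the population mean $r$ of $g$ is known. Then (1) holds with $\omega$ proportional to the inverse response probability, and $h=Y$ makes $\theta$ the population mean outcome. □

Qiu and Otsu (2018), hereafter QO, proposed an estimator of $\theta$ and established four theorems about it. The main one, their Theorem 4, gives its limiting distribution in high dimensions. The purpose of this paper is to simplify the proof of that theorem, including the oracle inequality on which it rests. The other three theorems cost little more, so we prove them too and keep QO's numbering.

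1.2. **Methodology.** Write $\mathbb{E}_n$ for the sample average, and omit the arguments of functions. QO's estimator is $\hat\theta=\mathbb{E}_n[\hat\omega h]$, where $\hat\omega=e^{\hat\lambda'g}$ and $\hat\lambda$ minimizes the convex function

$$F_n(\lambda)=\mathbb{E}_n[e^{\lambda'g}]-\lambda'r+\alpha_n\|\lambda\|_1 .$$

The penalty level is $\alpha_n=0$ in the low dimensional case and $\alpha_n\asymp\sqrt{\log K/n}$ in the high dimensional case. The first order condition is

$$\mathbb{E}_n[\hat\omega g]=r-\alpha_n\hat\kappa, \tag{3}$$

where $\hat\kappa$ is a subgradient of $\|\cdot\|_1$ at $\hat\lambda$.

Fix a nonrandom vector $\lambda_o$ that vanishes outside an index set $S$, and let the subscripts $S$ and $S^c$ select subvectors. With $\omega_o=e^{\lambda_o'g}$, we have

$$\hat\omega=\omega_oe^{a+b},\qquad a=(\hat\lambda-\lambda_o)_S'g_S,\qquad b=\hat\lambda_{S^c}'g_{S^c}.$$

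Regress $h$ on $g_S$ in the population, with weight $\omega_o$:

$$\gamma=\mathbb{E}[\omega_og_Sg_S']^{-1}\mathbb{E}[\omega_og_Sh],\qquad u=h-\gamma'g_S,\qquad \mathbb{E}[\omega_oug_S]=0. \tag{4}$$

The bias term in equation (29) of QO, where $\gamma'$ is written $\psi_s\Sigma_s^{-1}$, is

$$\begin{aligned}\Upsilon&=\gamma'\mathbb{E}_n[\omega_o(e^b-1)g_S]+\alpha_n\gamma'\hat\kappa_S+\mathbb{E}_n[\omega_oh(1-e^b)]\\&=\alpha_n\gamma'\hat\kappa_S-\mathbb{E}_n[\omega_ou(e^b-1)].\end{aligned} \tag{5}$$

Now substitute $h=u+\gamma'g_S$ into $\hat\theta$ and $\theta$. By (1) and (3), the terms $\gamma'r_S$ cancel, leaving

$$\hat\theta-\theta=\mathbb{E}_n[\omega_oue^{a+b}]-\mathbb{E}[\omega u]-\alpha_n\gamma'\hat\kappa_S .$$

Adding (5) gives the exact identity

$$\boxed{\ \hat\theta-\theta+\Upsilon=(\mathbb{E}_n-\mathbb{E})[\omega u]+\mathbb{E}_n[(\omega_o-\omega)u]+\mathbb{E}_n[\omega_ou\,e^b(e^a-1)].\ } \tag{6}$$

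The first term produces the normal limit, and the second is an approximation error. The third is of second order, because $e^b(e^a-1)$ is close to $a$, and $u$ is orthogonal to $g_S$ by (4). Hence we need only a convergence rate for $\hat\lambda$, and no expansion of it.

Sections 2 and 3 state the results, and Appendices A and B prove them. The complete proof of the main theorem consists of (6), Lemmas 1 and 3, and Appendix B.2.

1.3. **Related literature.** The only earlier proof of the main theorem known to us is that of QO. It expands both $\hat\theta$ and the first order condition, and solves for $(\hat\lambda-\lambda_o)_S$ by inverting a sample Hessian at an intermediate point. This produces six terms. One of them is split into four more, three of which are handled by returning to the low dimensional proof. Their oracle inequality distinguishes two cases and is run twice. Here (6) replaces the expansions, and the oracle inequality is a single comparison on a sphere. The journal version, Qiu and Otsu (2022), has a broader framework with general divergences and dependent data. All our comparisons refer to the 2018 version.

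The ingredients of our argument are known. Using balance equations to replace an outcome by a regression residual is classical in survey calibration (Deville and Särndal, 1992). The idea is central to the analysis of balancing weights by Chan, Yam and Zhang (2016), Ning, Peng and Imai (2020), and Wang and Zubizarreta (2020). Ben-Michael *et al.* (2021, equations (7) and (17)) give decompositions close to the one preceding (6). Tan (2020a) interprets conditions like (3) as approximate balance, and Tan (2020b) uses a weighted regression to remove a first order term. The coefficient $\gamma$ and its projection property also appear in the last step of QO's proof. Our contribution is to make this substitution at the outset and to observe that QO's three-part bias then collapses to give (6).

Lemma 3 uses the basic inequality and convex localization of van de Geer (2008) and Bühlmann and van de Geer (2011). It also uses the Cauchy–Schwarz step familiar from Bunea, Tsybakov and Wegkamp (2007). The saving comes from noticing that QO's margin condition is Euclidean, which makes their cone argument unnecessary.

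**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and for the cardinality of a set. Suprema of functions are over the support $\mathcal X$ of $X$, and "w.p.a.1" means with probability approaching one. Let

$$h^X=\mathbb{E}[h\mid X],\qquad Z=\omega\,(h-h^X),\qquad \Omega=\mathbb{E}[Z^2],\qquad d_n=\sup|\omega_o-\omega|.$$

The vector $r$ is nonrandom, as in the proofs of QO's four theorems.

As in QO, the distribution may depend on $n$, and the bounds in the conditions are uniform in $n$. Their last step, and ours, is the central limit theorem

$$\sqrt n\,\mathbb{E}_n[Z]\xrightarrow{d}N(0,\Omega). \tag{7}$$

This is automatic if the law of $Z$ is fixed. Otherwise we adopt the convention implicit in QO that $\mathbb{E}[Z^2]\to\Omega$ and Lindeberg's condition holds. Nothing is lost by this convention. Our expansions do not use it, and they show that the stated normal limits hold if and only if (7) does.

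## 2. LOW DIMENSIONAL CASE

In this section $\alpha_n=0$. The following conditions are those of QO.

**Condition D.** For each $n$, the observations are independent and identically distributed, and $\mathcal X$ is a product of compact intervals. The functions $\omega$ and $h$ are continuous and scalar, $\omega$ lies between two positive constants, and $\mathbb{E}[h^2]=O(1)$.

**Condition S.** The vector $g$ is continuous, its first entry is $1$, and the eigenvalues of $\mathbb{E}[gg']$ are bounded away from zero. For some $\eta>0$ and $\lambda\in\mathbb{R}^K$, it holds that $\sup|\log\omega-\lambda'g|=O(K^{-\eta})$.

Let $\zeta_K=\sup|\mathbb{E}[gg']^{-1/2}g|$. We begin with consistency.

**Theorem 1.** Let Conditions D and S hold, with $K\to\infty$ and $\zeta_K(\sqrt{K/n}+K^{-\eta})\to0$. Then

$$\sup|\hat\omega-\omega|=O_p\big(\zeta_K(\sqrt{K/n}+K^{-\eta})\big)\qquad\text{and}\qquad\hat\theta\xrightarrow{p}\theta .$$

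The limiting distribution requires that $g$ also approximate $h^X$.

**Theorem 2.** Let Conditions D and S hold, with $\zeta_K^2K/\sqrt n\to0$, $\sqrt nK^{-\eta}\to0$, and $\inf_\beta\mathbb{E}[(h^X-\beta'g)^2]\to0$. Then

$$\sqrt n(\hat\theta-\theta)=\sqrt n\,\mathbb{E}_n[Z]+o_p(1)\xrightarrow{d}N(0,\Omega).$$

QO's Theorem 1 has $K^{-\eta/2}$ in place of $K^{-\eta}$. Their Theorem 2 assumes $\zeta_K^4K/\sqrt n\to0$, $\sqrt n\zeta_K^2K^{-\eta/2}\to0$, and uniform approximation of $h^X$. Since $\zeta_K^2\ge K\ge1$, both are contained in the statements above.

## 3. HIGH DIMENSIONAL CASE

Now let $\alpha_n\asymp\sqrt{\log K/n}$, and let $\mathscr S$ be a class of index sets.

**Condition C.** Each $T\in\mathscr S$ has a constant $\phi_T>0$ such that $\|\lambda_T\|_1\le\sqrt{|T|}\,|\lambda|/\phi_T$ whenever $\|\lambda_{T^c}\|_1\le3\|\lambda_T\|_1$.

This always holds with $\phi_T=1$. We retain it only because $\phi_T$ enters QO's definition of the oracle. Taking $\lambda$ to be the indicator vector of a nonempty $T$ shows that $\phi_T\le1$.

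Let $\lambda_*$ minimize $L(\lambda)=\mathbb{E}[e^{\lambda'g}]-\lambda'r$, and put

$$\mathscr E(\lambda)=L(\lambda)-L(\lambda_*),\qquad \nu_n(\lambda)=(\mathbb{E}_n-\mathbb{E})[e^{\lambda'g}].$$

Write $S_\lambda$ for the support of $\lambda$. Given a constant $\varrho>0$, the oracle $\lambda_o$ attains

$$Q_o=\min_{\lambda:S_\lambda\in\mathscr S}\left\{2\mathscr E(\lambda)+\frac{16\alpha_n^2|S_\lambda|}{\phi_{S_\lambda}^2\varrho}\right\}. \tag{8}$$

In this section $S=S_{\lambda_o}$ and $s=|S|$. As in QO's derivation of their rates, the constants $\varrho$ and $\phi_S$ are bounded away from zero, and $Q_o>0$. The last property is automatic if $s\ge1$.

**Condition H.** For each small $\varepsilon>0$ and all large $n$, there is $\sigma\in(0,\alpha_n/8]$ such that, with $M=Q_o/(2\sigma)$:

**(i):** with probability at least $1-\varepsilon$, $\ \sup_{\|\lambda-\lambda_o\|_1\le M}|\nu_n(\lambda)-\nu_n(\lambda_o)|\le\sigma M$;

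**(ii):** $\varrho|\lambda-\lambda_*|^2\le\mathscr E(\lambda)$ whenever $\|\lambda-\lambda_o\|_1\le M$.

QO also bound $\|\lambda-\lambda_*\|_\infty$ in (ii), which we do not need. Define

$$\tilde\zeta_K=\sup\|g\|_\infty\ge1,\qquad \kappa_{o,n}=\max\left\{\mathscr E(\lambda_o)\sqrt{\frac n{\log K}},\ s\sqrt{\frac{\log K}n}\right\}.$$

**Theorem 3.** Let Conditions D, S, C and H hold, with $K\to\infty$, $d_n=O(s\sqrt{\log K/n})$, and $\tilde\zeta_K\kappa_{o,n}\to0$. Then

$$\sup|\hat\omega-\omega|=O_p(\tilde\zeta_K\kappa_{o,n})\qquad\text{and}\qquad\hat\theta\xrightarrow{p}\theta .$$

For the main theorem, let $\zeta_s=\sup|\mathbb{E}[g_Sg_S']^{-1/2}g_S|$, where $s\ge1$.

**Theorem 4.** Let the assumptions of Theorem 3 hold. Suppose that $\mathbb{E}[g_Sg_S']$ is nonsingular with bounded largest eigenvalue, that $\inf_\beta\mathbb{E}[(h^X-\beta'g_S)^2]\to0$, and that

$$\sqrt n\,\tilde\zeta_K\zeta_s\kappa_{o,n}^2\to0,\qquad\sqrt n\,d_n\to0. \tag{9}$$

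Then, with $\Upsilon$ as in (5),

$$\sqrt n(\hat\theta-\theta+\Upsilon)=\sqrt n\,\mathbb{E}_n[Z]+o_p(1)\xrightarrow{d}N(0,\Omega).$$

The estimator, bias and variance are those of QO's Theorem 4. Their rate condition is

$$\max\left\{\sqrt n\,\zeta_s^4\kappa_{o,n}^2,\ \sqrt n\,\tilde\zeta_K\zeta_s\kappa_{o,n}^2,\ \sqrt n\,\zeta_s^2d_n\right\}\to0,$$

which implies (9) because $\zeta_s^2\ge s\ge1$. Its first entry controls the error of the sample Hessian, and so has no counterpart here. QO also assume that $\lambda_o'g$ is bounded, that the eigenvalues of $\mathbb{E}[g_Sg_S']$ are bounded below, and that $h^X$ is approximated uniformly. Thus Theorem 4 contains their result.

One point of notation matters. QO write $\hat\kappa_j=\operatorname{sign}(\hat\lambda_j)$, but they call $\hat\kappa$ the subgradient and use it in (3). We follow that usage, so (3) determines $\hat\kappa_j$ when $\hat\lambda_j=0$. Appendix C shows that the theorem would be false with $\operatorname{sign}(0)=0$.

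## APPENDIX A. PROOFS FOR LOW DIMENSIONAL CASE

**Notation.** For any $\lambda_o$ and $S$ as in Section 1.2, let

$$t_n=\sup(|a|+|b|),\qquad \Delta_n=|(\hat\lambda-\lambda_o)_S|\,\sup|g_S|,$$

so that $|a|\le\Delta_n$. We use two elementary facts. First, $|e^x-1|\le2|x|$ for $|x|\le1$. Second, if a finite convex function is larger on the whole boundary of a ball than at its center, then it attains its minimum and all its minimizers lie in the ball. To see this, restrict the function to rays from the center.

In A.1, A.2 and Lemma 2 only, multiply $g$ and $r$ by $\mathbb{E}[gg']^{-1/2}$. This leaves $\hat\omega$ and $\hat\theta$ unchanged, and gives $\mathbb{E}[gg']=I$ and $\sup|g|=\zeta_K$. There we take $S=\{1,\dots,K\}$ and let $\lambda_o'g$ be the approximation in Condition S. Then $d_n=O(K^{-\eta})$, $b=0$, and $\Upsilon=0$.

A.1. **Proof of Theorem 1.** When $t_n\le1$,

$$\begin{aligned}\sup|\hat\omega-\omega|&\le d_n+2t_n\sup\omega_o,\\ |\hat\theta-\theta|&\le\sup|\hat\omega-\omega|\;\mathbb{E}_n|h|+|(\mathbb{E}_n-\mathbb{E})[\omega h]|.\end{aligned} \tag{10}$$

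Since $d_n\to0$, Condition D gives $\sup\omega_o=O(1)$, $\mathbb{E}_n|h|=O_p(1)$, and $(\mathbb{E}_n-\mathbb{E})[\omega h]=O_p(n^{-1/2})$. Both claims follow from $t_n\le\zeta_K|\hat\lambda-\lambda_o|$ and Lemma 2. □

A.2. **Proof of Theorem 2.** The assumptions give $K^{-\eta}=o(n^{-1/2})$ and $\zeta_K\sqrt{K/n}=o(n^{-1/4})$. Lemma 2 therefore yields $t_n\le\Delta_n=o_p(n^{-1/4})$, and Lemma 1 applies. □

A.3. **Lemmas.** The first lemma serves both the low and the high dimensional case.

**Lemma 1.** In the setting of Section 1.2, let Condition D hold and let $\hat\lambda$ exist w.p.a.1. Suppose that $\mathbb{E}[g_Sg_S']$ is nonsingular, $\inf_\beta\mathbb{E}[(h^X-\beta'g_S)^2]\to0$, and $\sqrt nd_n\to0$. If $t_n$, $\Delta_n$ and $\sqrt n\Delta_nt_n$ are all $o_p(1)$, then

$$\sqrt n(\hat\theta-\theta+\Upsilon)=\sqrt n\,\mathbb{E}_n[Z]+o_p(1).$$

**Lemma 2.** Under the assumptions of Theorem 1, $\hat\lambda$ exists w.p.a.1 and $|\hat\lambda-\lambda_o|=O_p(\sqrt{K/n}+K^{-\eta})$.

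**Proof of Lemma 1.** For large $n$, the weight $\omega_o$ lies between two positive constants. Since $\gamma$ minimizes $\mathbb{E}[\omega_o(h^X-\beta'g_S)^2]$ over $\beta$, the function $v=h^X-\gamma'g_S$ satisfies $\mathbb{E}[v^2]\to0$. As $u=(h-h^X)+v$, we also have $\mathbb{E}[u^2]=O(1)$. Multiply (6) by $\sqrt n$ and take its terms in order.

The first term equals $\sqrt n\,\mathbb{E}_n[Z]+\sqrt n(\mathbb{E}_n-\mathbb{E})[\omega v]$. The last summand has mean zero and variance at most $\mathbb{E}[\omega^2v^2]\to0$.

The second term is at most $\sqrt nd_n\,\mathbb{E}_n|u|=o_p(1)$ in absolute value.

For the third, the mean value theorem gives $e^b(e^a-1)=ae^{b+\tau a}$ pointwise, for some $\tau\in[0,1]$. When $t_n\le1$, this differs from $a$ by at most $2\Delta_nt_n$. The absolute value of the third term is then at most

$$|(\hat\lambda-\lambda_o)_S|\;\big|\sqrt n\,\mathbb{E}_n[\omega_oug_S]\big|+2\sqrt n\,\Delta_nt_n\,\mathbb{E}_n[\omega_o|u|].$$

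By (4), the vector $\omega_oug_S$ has mean zero, so

$$\mathbb{E}\big|\sqrt n\,\mathbb{E}_n[\omega_oug_S]\big|^2=\mathbb{E}[\omega_o^2u^2|g_S|^2]=O(\sup|g_S|^2).$$

Hence the third term is $O_p(1)\,(\Delta_n+\sqrt n\Delta_nt_n)=o_p(1)$. □

**Proof of Lemma 2.** By (1), the gradient of $F_n$ at $\lambda_o$ is

$$\xi=(\mathbb{E}_n-\mathbb{E})[\omega_og]+\mathbb{E}[(\omega_o-\omega)g].$$

The first part has second moment $O(K/n)$. The second has norm at most $d_n$, by Bessel's inequality. Thus $|\xi|=O_p(\sqrt{K/n}+K^{-\eta})$.

Next, $\mathbb{E}|\mathbb{E}_n[gg']-I|^2\le\mathbb{E}|g|^4/n\le\zeta_K^2K/n\to0$. Also $e^{(\lambda_o+\delta)'g}\ge\omega_o/e$ when $|\delta|\le1/\zeta_K$. By Taylor's theorem there is a constant $c>0$ such that, w.p.a.1,

$$F_n(\lambda_o+\delta)-F_n(\lambda_o)\ge c|\delta|^2-|\xi||\delta|\qquad\text{for all }|\delta|\le1/\zeta_K .$$

The right side is positive on the sphere of radius $|\xi|/c+\sqrt{K/n}$, and this radius is below $1/\zeta_K$ w.p.a.1. By convexity, $\hat\lambda$ exists and is within that distance of $\lambda_o$. □

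## APPENDIX B. PROOFS FOR HIGH DIMENSIONAL CASE

B.1. **Proof of Theorem 3.** By Lemma 3, $t_n\le\tilde\zeta_K\|\hat\lambda-\lambda_o\|_1=O_p(\tilde\zeta_K\kappa_{o,n})$. Since $d_n=O(\kappa_{o,n})$, both claims follow from (10). □

B.2. **Proof of Theorem 4.** The eigenvalue bound gives $\sup|g_S|=O(\zeta_s)$. By Lemma 3,

$$t_n=O_p(\tilde\zeta_K\kappa_{o,n})=o_p(1),\qquad\Delta_n=O_p(\zeta_s\kappa_{o,n}).$$

Condition (9) gives $\sqrt n\Delta_nt_n=o_p(1)$. It also gives $\Delta_n=o_p(1)$, because $\sqrt n\,\tilde\zeta_K\kappa_{o,n}\ge\sqrt{\log K}\ge1$ for large $n$. Lemma 1 and (7) complete the proof. □

B.3. **Lemmas.**

**Lemma 3.** Under Conditions C and H, $\hat\lambda$ exists w.p.a.1 and satisfies $\|\hat\lambda-\lambda_o\|_1\le2Q_o/\alpha_n=O(\kappa_{o,n})$ w.p.a.1.

**Proof of Lemma 3.** Work on the event in Condition H (i), and note that $\sigma M=Q_o/2$ and $M\ge4Q_o/\alpha_n$. Take any $\lambda=\lambda_o+\delta$ with $\|\delta\|_1=2Q_o/\alpha_n$. We apply the Cauchy–Schwarz inequality, then $2xy\le\varrho x^2+y^2/\varrho$ together with Condition H (ii) at $\lambda$ and at $\lambda_o$:

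$$2\alpha_n\|\delta_S\|_1\le2\alpha_n\sqrt s\,\big(|\lambda-\lambda_*|+|\lambda_o-\lambda_*|\big)\le\mathscr E(\lambda)+\mathscr E(\lambda_o)+\frac{2\alpha_n^2s}{\varrho}.$$

Since $\lambda_o$ vanishes outside $S$, we have $\|\lambda\|_1-\|\lambda_o\|_1\ge\|\delta\|_1-2\|\delta_S\|_1$. Therefore

$$\begin{aligned}F_n(\lambda)-F_n(\lambda_o)&\ge\mathscr E(\lambda)-\mathscr E(\lambda_o)-\frac{Q_o}2+2Q_o-2\alpha_n\|\delta_S\|_1\\&\ge\frac{3Q_o}2-2\mathscr E(\lambda_o)-\frac{2\alpha_n^2s}{\varrho}\ \ge\ \frac{Q_o}2>0,\end{aligned}$$

where the third inequality uses (8) and $\phi_S\le1$. By convexity, $\hat\lambda$ exists and $\|\hat\lambda-\lambda_o\|_1\le2Q_o/\alpha_n$. This holds w.p.a.1 because $\varepsilon$ is arbitrary. Finally, $Q_o/\alpha_n=O(\kappa_{o,n})$ by (8) and $\alpha_n\asymp\sqrt{\log K/n}$. □

## APPENDIX C. THE SUBGRADIENT AT ZERO

This appendix is not used in the proofs. It shows that $\hat\kappa$ in (5) cannot be computed with $\operatorname{sign}(0)=0$.

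Let $X$ be uniform on $[0,1]$ and $K=n$. Take $g_1=1$ and $g_j(x)=\sqrt2\cos(\pi(j-1)x)$ for $j\ge2$. Set $\omega=e^{g_2/n}$, $r=\mathbb{E}[\omega g]$, and $h=g_2$, so that $\Omega=0$. Choose $\mathscr S=\{\{2\}\}$, $\phi_S=1$, $\varrho=1/4$, $\alpha_n=B\sqrt{\log n/n}$, and $\sigma=\alpha_n/8$. Then $\lambda_o=\lambda_*$, $d_n=0$, $\kappa_{o,n}=\sqrt{\log n/n}$, and $M=256\alpha_n$.

Condition H (ii) holds because $e^{\lambda'g}\ge1/2$ on the ball for large $n$. By Taylor's theorem, the supremum in Condition H (i) is at most

$$M\max_j|(\mathbb{E}_n-\mathbb{E})[\omega g_j]|+M^2\max_{j,k}|(\mathbb{E}_n-\mathbb{E})[\omega g_jg_k]|+O(M^3).$$

For a large constant $B$, Hoeffding's inequality and a union bound show that both maxima, and also $\|\mathbb{E}_n[g]-r\|_\infty$, are at most $\alpha_n/16$ w.p.a.1. Hence Condition H (i) holds, and $\hat\lambda=0$ w.p.a.1. The remaining assumptions of QO's Theorem 4 are immediate.

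With $\operatorname{sign}(0)=0$, we would have $\Upsilon=0$ w.p.a.1. But $\sqrt n(\hat\theta-\theta)=\sqrt n\,\mathbb{E}_n[g_2]+o_p(1)$ converges to $N(0,1)$, whereas $\Omega=0$.
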